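# Maximum Causal Entropy Is Minimax over Infinite Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ziebart, Bagnell, and Dey showed that the maximum causal entropy under finitely many affine constraints equals the least worst-case log-loss of an estimator. Their theorem needs a finite horizon and a strictly positive feasible policy. This work proves the identity for interactions that never end. The known process is arbitrary, the features are arbitrary bounded Borel functions of the infinite trajectory, and the constraints need only be feasible. The loss may be a finite or discounted sum, a long-run average, or any bounded monotone Borel function of the cumulative log-losses that ignores bounded changes. For long-run averages, some feasible process of nearly maximal entropy is exactly minimax. The identity can fail with countably many constraints, or if the Shannon entropy rate replaces entropy measured along sample paths.**

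***Index Terms*—Maximum entropy, causal entropy, minimax estimation, infinite horizon, Borel determinacy, inverse optimal control.**

## I. Introduction

Maximum entropy estimation [8] has an operational justification: the largest entropy consistent with what is known equals the smallest log-loss that a predictor can guarantee [24], [7]. Ziebart, Bagnell, and Dey [29] carried this justification over to an unknown process that exchanges symbols with a known one. Their central guarantee [29, Theorem 7] is

$$\inf_Q\ \sup_{P\in\Gamma}L(P,Q)=\sup_{P\in\Gamma}H(P), \tag{1}$$

where $L$ is causal log-loss, $H$ is causal entropy, and $\Gamma$ is defined by finitely many feature constraints. The proof runs a softened Bellman recursion backward from the last time step. It assumes that a strictly positive policy is feasible.

Much of what is known about an interacting process concerns its *entire future*: a frequency converges, a goal is eventually reached, or a request is always answered. Later work gives discounted and average-reward formulations for stationary policies in finite Markov decision processes with additive features [28]. It also treats the Brier score [11], weighted log-loss [13], and finite-sample rates at a finite horizon [21]. To our knowledge, (1) has not been established for general long-run constraints and losses. In that setting there is no last time step, $\Gamma$ need not be closed, the loss need not be semicontinuous, and ordinary Lagrangian duality can fail.

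In this work, we prove (1) over an infinite horizon, with no Markov, stationarity, ergodicity, or positivity assumption (Theorem 3). The theorem of [29] is a special case. We also obtain a form of duality that needs no constraint qualification (Theorem 2) and a feasible, exactly minimax estimator for average loss (Theorem 4). Finally, we show that the finiteness of the number of constraints cannot be dropped (Theorem 5).

The closest infinite-horizon results have no interacting process. For a single almost-sure constraint and average loss, (1) becomes the variational principle for Hausdorff or packing dimension [6]. Ryabko [19] shows that a mixture of admissible processes attains the minimax asymptotic redundancy. Shmaya [22] uses determinacy to pass Borel tests with randomized forecasts. Our proof builds on Martin's auxiliary game [16], [14], the fixed-point and rounding method of deterministic forecasting [9], [27], and facial reduction [4] through the optimality conditions of Dubins and Savage [5].

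## II. The Infinite-Horizon Estimation Task

Appendix A lists our conventions and the published results that we use. All theorems and corollaries are proved in Appendix B.

### A. Motivating Example

The example that opens [29] has two parties exchanging bits forever. One party's response rule is known. The traffic is known to contain equal proportions of zeros and ones in the limit, with runs of five ones occurring at a frequency below 3%.

Changing finitely many bits affects neither property, so no finite-horizon feature expresses them. The example therefore lies outside the theorems of [29]. In our formulation it is a single constraint: a certain Borel event has probability one.

### B. Processes and Constraints

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets. A trajectory is a point $\omega=(x_1,y_1,x_2,y_2,\ldots)$ of $\Omega=(\mathcal X\times\mathcal Y)^{\mathbb N}$. The **history** at time $t$ is $h_t=(x_1,y_1,\ldots,y_{t-1},x_t)$.

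The **known process** is an arbitrary kernel $K(x_t|x_1,y_1,\ldots,x_{t-1},y_{t-1})$. A **policy**, or **estimator**, $Q$ assigns a distribution $q(\cdot|h)$ on $\mathcal Y$ to every history. Together with $K$, a policy generates a law on $\Omega$. The set $\Pi$ of these laws is convex and closed under countable mixtures. We write $Q_P$ for a policy generating $P$, and $U$ for the uniform policy.

*Definition 1:* Let $F:\Omega\to\mathbb R^d$ be bounded and Borel, let $\mu(P)=\mathbb E_P[F]$, and let $C\subseteq\mathbb R^d$ be closed and convex. The **feasible set** is

$$\Gamma=\{P\in\Pi:\ \mu(P)\in C\}.$$

We assume only that $\Gamma$ is nonempty. The equality and inequality constraints of [29] correspond to polyhedral $C$.

### C. Loss Criteria

Fix a weight $w(h)\in[0,1]$ for each history. The **cumulative causal log-loss** of $Q$ is the sequence $\ell^Q$ with entries

$$\ell^Q_T(\omega)=-\sum_{t=1}^T w(h_t)\log q(y_t|h_t). \tag{2}$$

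For $w\equiv1$, this is $-\log Q(\mathbf y_{1:T}\|\mathbf x_{1:T})$.

*Definition 2:* A **loss criterion** is a Borel function $\Phi:\Omega\times[0,\infty]^{\mathbb N}\to[0,\infty]$ with the following properties, where $\Phi^Q(\omega)=\Phi(\omega,\ell^Q(\omega))$:

- (C1) If $0\le a<\infty$ and $\ell'_T\le\ell_T+a$ for all $T$, then $\Phi(\omega,\ell')\le\Phi(\omega,\ell)+a$.
- (C2) The function $\Phi^U$ is bounded.

It is a **long-run criterion** if the conclusion of (C1) improves to $\Phi(\omega,\ell')\le\Phi(\omega,\ell)$. The **risk** is $L(P,Q)=\mathbb E_P[\Phi^Q]$.

The **total loss** $\lim_T\ell_T$ is a criterion when $\sum_tw(h_t)$ is bounded on $\Omega$. This covers finite horizons and discounting. The **upper and lower rates**,

$$\limsup_{T\to\infty}\ \ell_T/T\qquad\text{and}\qquad\liminf_{T\to\infty}\ \ell_T/T, \tag{3}$$

are long-run criteria. So are the indicators that a rate exceeds a threshold, or that $\ell_T-b_T(\omega)\to\infty$ for given Borel benchmarks $b_T$. Criteria of the last kind detect differences in loss that grow arbitrarily slowly.

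## III. Maximum Causal Entropy over Infinite Horizons

### A. Causal Entropy along Sample Paths

Following [7], we take entropy to be the risk of an estimator that knows the process.

*Definition 3:* The **causal entropy** of $P\in\Pi$ under $\Phi$ is $H(P)=L(P,Q_P)$, and the **maximum causal entropy** is $H^*=\sup_{P\in\Gamma}H(P)$. The criterion is **proper** if $H(P)\le L(P,Q)$ for all $P\in\Pi$ and all $Q$.

The choice of $Q_P$ on histories of probability zero does not affect $H(P)$. For unweighted total loss over $T$ steps, $H(P)$ is the usual $H(\mathbf Y_{1:T}\|\mathbf X_{1:T})$. For the unweighted upper rate,

$$H(P)=\mathbb E_P\Big[\limsup_{T\to\infty}-\tfrac1T\log P(\mathbf Y_{1:T}\|\mathbf X_{1:T})\Big].$$

The order of limit and expectation matters, as Appendix C shows. The next statement follows from a standard likelihood-ratio argument (cf. [2]).

*Theorem 1:* The total loss and every long-run criterion are proper.

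### B. Lagrangian Duality

Ordinary duality can fail even with one continuous feature. Take no side information ($|\mathcal X|=1$), binary $\mathcal Y$, $w\equiv1$, and either rate in (3). Let $F=1/k$ if the first one occurs at time $k$, and $F=0$ if there is none. The constraint $\mu(P)=0$ gives $H^*=0$. Yet $\sup_{P\in\Pi}\{H(P)+\lambda\mu(P)\}\ge\log2$ for every $\lambda$, because a process can wait a long time and then toss fair coins.

The remedy is to impose part of the constraint path by path. For a Borel event $A$, let $\Pi_A=\{P\in\Pi:P(A)=1\}$.

*Theorem 2:* For every proper criterion, there are a Borel event $A$ and a vector $\lambda\in\mathbb R^d$ such that $\Gamma\subseteq\Pi_A$ and

$$H^*=\sup_{P\in\Pi_A}\big\{H(P)+\lambda^{\mathrm T}\mu(P)\big\}-\kappa,\qquad \kappa=\inf_{P\in\Gamma}\lambda^{\mathrm T}\mu(P). \tag{4}$$

If $C$ meets the relative interior of $\mu(\Pi)$, one may take $A=\Omega$.

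### C. Robust Performance Guarantees

We can now state the main result.

*Theorem 3:* For every known process, every nonempty feasible set (Definition 1), and every proper criterion,

$$\inf_Q\ \sup_{P\in\Gamma}L(P,Q)=H^*. \tag{5}$$

More precisely, let $A,\lambda,\kappa$ be as in Theorem 2. For each $\epsilon>0$ there is an estimator $Q$ with

$$L(P,Q)\le H^*+\kappa-\lambda^{\mathrm T}\mu(P)+\epsilon\qquad\text{for all }P\in\Pi_A. \tag{6}$$

For a long-run criterion, (6) holds with $\epsilon=0$, and the infimum in (5) is attained.

In [29], the minimax estimator is itself the entropy-maximizing process. For average loss, this remains true up to an arbitrarily small sacrifice of entropy.

*Theorem 4:* Let $w\equiv1$ and let $\Phi$ be either rate in (3). For every $\epsilon>0$ there is $\hat P\in\Gamma$ with

$$H(\hat P)\ge H^*-\epsilon\qquad\text{and}\qquad\sup_{P\in\Gamma}L(P,Q_{\hat P})=H^*.$$

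The sacrifice can be necessary. Require that a binary sequence almost surely either begins with $0$ or equals $111\cdots$. Every entropy maximizer begins with $0$ almost surely, so its policy has infinite loss on the feasible sequence $111\cdots$.

### D. Generalization and Special Cases

With total loss, $w(h_t)=\mathbf 1\{t\le T\}$, and features of the first $T$ steps, Theorem 3 is [29, Theorem 7] without its positivity assumption. Total losses are lower semicontinuous in $Q$, so this case is also within reach of classical minimax theorems. The main new content is the long-run case.

With no side information, binary $\mathcal Y$, $w\equiv1$, and the single constraint $P(A)=1$, the left side of (5) for the lower rate is $\log2$ times the Hausdorff dimension of $A$ [12]. For the upper rate it is $\log2$ times the packing dimension [1]. Theorem 3 thus recovers the variational principles of [6] for Borel sets of binary sequences.

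The logarithmic score can also be replaced.

*Corollary 1:* Replace the $t$-th loss in (2) by $-\log u(h_t,q(\cdot|h_t),y_t)$, where $u$ takes values in $[0,1]$ and is continuous and concave in its second argument. Suppose that for all $h$ and $p$, the function $q\mapsto-\sum_yp(y)\log u(h,q,y)$ has a finite minimum at $q=p$. Then every long-run criterion is proper, and Theorems 2 and 3 remain true.

One quarter of the Brier score, which underlies causal Tsallis entropy [11], meets these conditions.

## IV. Inverse Optimal Control

### A. Background

In inverse optimal control, $x_t$ is a state, $y_t$ is an action, and demonstrated behavior is summarized by feature expectations. The infinite-horizon methods of [28] use sums of state-action features. Maximum causal entropy has also been used to infer task specifications at a finite horizon [25], and entropy has been maximized under temporal logic constraints to make behavior in finite decision processes hard to predict [20].

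### B. Rewards for Infinite Trajectories

Theorem 3 allows limiting averages and indicators of temporal specifications to be used together as features. Because $K$ may depend on the whole history, it also covers systems with hidden state.

*Corollary 2:* Let $\Phi$ be a long-run criterion, and let $C=\{c\}$ with $c$ in the relative interior of $\mu(\Pi)$. There are reward weights $\theta\in\mathbb R^d$ and an estimator $Q$ such that

$$H(P)\le L(P,Q)\le H^*+\theta^{\mathrm T}\big(c-\mu(P)\big)\qquad\text{for every }P\in\Pi.$$

Thus a feasible process of nearly maximal entropy is nearly optimal for the entropy-regularized control problem with reward $\theta^{\mathrm T}F$. Moreover, if the demonstrator's true feature expectation differs from $c$, the predictive guarantee degrades at most linearly in the difference.

## V. Gambling against a Constrained Process

### A. Betting Systems

Causal log-loss governs the wealth of a gambler with causal side information [17]. Let $w$ take values in $\{0,1\}$, and call step $t$ **scored** if $w(h_t)=1$. A gambler who divides all current wealth according to $q(\cdot|h_t)$ at each scored step, at uniform fair odds, has wealth

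$$W_T=|\mathcal Y|^{\sum_{t\le T}w(h_t)}\,e^{-\ell_T}.$$

Failure to become arbitrarily rich is a long-run criterion:

$$\Phi=\mathbf 1\{\sup\nolimits_TW_T<\infty\}. \tag{7}$$

*Corollary 3:* Suppose that for each $P\in\Gamma$, some betting system has unbounded wealth with $P$-probability at least $s$. Then a single betting system does so for every $P\in\Gamma$.

### B. Infinitely Many Constraints

At a finite horizon, the number of constraints is immaterial to (1). At an infinite horizon, Theorem 3 cannot be extended even to countably many.

*Theorem 5:* Take no side information and binary $\mathcal Y$. There are weights $w\in\{0,1\}$ and Borel indicators $F_1,F_2,\ldots$ with the following property. For $0<\eta<1/4$, let

$$\Gamma_\eta=\{P\in\Pi:\ \mathbb E_P[F_n]\ge1-\eta\text{ for all }n\}.$$

Then, under criterion (7),

$$\sup_{P\in\Gamma_\eta}H(P)\le4\eta\qquad\text{and}\qquad\inf_Q\ \sup_{P\in\Gamma_\eta}L(P,Q)=1.$$

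This holds although a strictly positive policy satisfies every constraint with slack $\eta/2$.

## VI. Conclusion

We have shown that maximum causal entropy equals minimax loss for unending interactions under finitely many Borel feature constraints, and that the identity can fail under countably many. Our results assume finite alphabets. They establish the existence of optimal estimators and give no algorithm for computing them.

## Appendix A: Notational Conventions

Logarithms are natural, $0\cdot\infty=0$, and $0^0=1$. A **prefix** is a finite initial segment of a trajectory, and $P(z)$ is the probability of prefix $z$. Concatenation is written by juxtaposition. The simplex on $\mathcal Y$ is $\Delta_{\mathcal Y}$. Finite alphabets that vary with time, as in [29], require only notational changes in Theorems 2 and 3.

Besides Brouwer's theorem and standard martingale convergence theorems, we use the following results.

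- **(T1)** [15], [10, Theorem 20.5]. Two players alternate moves from arbitrary sets, with perfect information and a legal move always available. If the set of plays won by the first player is Borel in the product of the discrete topologies, then one player has a winning strategy.
- **(T2)** [18, Theorem 11.6]. If a nonempty convex subset $D'$ of a convex set $D\subseteq\mathbb R^d$ misses the relative interior of $D$, then some linear functional is nonconstant on $D$ and attains its maximum over $D$ at every point of $D'$.
- **(T3)** [18, Theorem 11.3]. Disjoint nonempty convex subsets of a Euclidean space are weakly separated by a linear functional that is nonconstant on their union.
- **(T4)** [23]. A continuous concave-convex function on a product of nonempty compact convex Euclidean sets has a saddle point.

## Appendix B: Proofs of the Theorems

*Proof of Theorem 1:* For total loss, apply Gibbs' inequality at each history and sum over time.

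For a long-run criterion, write $p$ for the conditional probabilities of $Q_P$. Jensen's inequality gives

$$\sum_{y:\,p(y|h)>0}p(y|h)\left(\frac{q(y|h)}{p(y|h)}\right)^{w(h)}\le1. \tag{8}$$

Hence $\exp(\ell_T^{Q_P}-\ell_T^Q)$ is a nonnegative $P$-supermartingale, and it is almost surely bounded in $T$. For almost every $\omega$, there is then a finite $a$ with $\ell^{Q_P}_T\le\ell^Q_T+a$ for all $T$. Therefore $\Phi^{Q_P}\le\Phi^Q$ almost surely. ∎

Given a Borel event $A$ with $\Pi_A\ne\emptyset$, call a prefix **viable** if some policy, run with $K$ from that prefix onward, produces a trajectory in $A$ with probability one. Conditioning gives three facts:

- Every prefix with positive probability under some $P\in\Pi_A$ is viable. This includes the empty prefix.
- If a viable $z$ is empty or ends in $\mathcal Y$, and $K(x|z)>0$, then $zx$ is viable.
- Every viable history $h$ has a viable extension $hy$.

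The lemma needed for Theorem 2 expresses optimality as an almost-sure event. It is a version of the "thrifty and equalizing" conditions of [5].

*Lemma 1:* Let $\Pi_A\neq\emptyset$ and let $f$ be bounded and Borel. There is a Borel $A'\subseteq A$ such that $\Pi_{A'}$ is exactly the set of maximizers of $\mathbb E_P[f]$ over $\Pi_A$.

*Proof:* For viable $z$, let $V(z)$ be the supremum of the expectation of $f$ over policies that start from $z$ and produce $A$ almost surely. If $hy$ is viable, then $V(h)\ge V(hy)$. If a viable $z$ is empty or ends in $\mathcal Y$, then

$$V(z)=\sum_{x:\,K(x|z)>0}K(x|z)V(zx),$$

because the continuations after different symbols $x$ can be chosen independently.

Fix $P\in\Pi_A$. Then $V(h_t)$ is a bounded supermartingale with $\mathbb E_P[V(h_1)]=V(\emptyset)$. Since $V(h_t)\ge\mathbb E_P[f|h_t]$, its limit satisfies $V_\infty\ge f$ almost surely. Telescoping gives

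$$V(\emptyset)-\mathbb E_P[f]=\sum_{t\ge1}\mathbb E_P\big[V(h_t)-V(h_ty_t)\big]+\mathbb E_P[V_\infty-f].$$

Every integrand on the right is nonnegative.

Let $A'$ consist of the $\omega\in A$ whose prefixes are all viable, for which $V(h_ty_t)=V(h_t)$ for all $t$, and for which $V(h_t)\to f(\omega)$. This set is Borel. The right side vanishes exactly when $P(A')=1$. ∎

*Proof of Theorem 2:* Properness gives $H(P)=\inf_QL(P,Q)$. Hence $H$ is concave, and it is bounded by (C2).

We first find a Borel $A$ with $\Gamma\subseteq\Pi_A$ such that $\mu(\Gamma)$ meets the relative interior of the convex set $D=\mu(\Pi_A)$. If $C$ meets the relative interior of $\mu(\Pi)$, take $A=\Omega$. Otherwise, among Borel events with $\Gamma\subseteq\Pi_A$, choose one that minimizes $\dim D$.

Suppose that $\mu(\Gamma)$ missed the relative interior of $D$. By (T2), some functional $\xi$, nonconstant on $D$, would be maximized at every point of $\mu(\Gamma)$. Lemma 1 with $f=\xi^{\mathrm T}F$ would give $A'$ with $\Gamma\subseteq\Pi_{A'}$ and $\dim\mu(\Pi_{A'})<\dim D$, a contradiction.

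Now consider the convex sets

$$E_1=\{(\mu(P),s):P\in\Pi_A,\ s<H(P)\},\qquad E_2=\mu(\Gamma)\times[H^*,\infty).$$

They are disjoint, since $\mu(P)\in\mu(\Gamma)$ implies $P\in\Gamma$. By (T3), some functional $(\lambda,\beta)$, nonconstant on $E_1\cup E_2$, is no larger on $E_1$ than on $E_2$. Necessarily $\beta\ge0$.

If $\beta=0$, then $\lambda$ attains its maximum over $D$ at a relative interior point. It is then constant on $D\supseteq\mu(\Gamma)$, which is excluded. We may therefore scale so that $\beta=1$, and obtain

$$H(P)+\lambda^{\mathrm T}\mu(P)\le H^*+\kappa\qquad(P\in\Pi_A).$$

The reverse inequality in (4) holds because $\lambda^{\mathrm T}\mu(P)\ge\kappa$ on $\Gamma\subseteq\Pi_A$. ∎

Two further lemmas are needed for Theorem 3. The first is the usual aggregation bound [26].

*Lemma 2:* Given finitely or countably many estimators $Q_i$ and positive weights $\alpha_i$ summing to one, there is an estimator $Q$ with $\ell^Q_T\le\ell_T^{Q_i}+\log(1/\alpha_i)$ for all $i$, $T$, and $\omega$.

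*Proof:* Put $Z_t=\sum_i\alpha_i\exp(-\ell_t^{Q_i})$, with $Z_0=1$. Define

$$q(\cdot|h_t)=Z_{t-1}^{-1}\sum_i\alpha_i\exp(-\ell_{t-1}^{Q_i})\,q_i(\cdot|h_t),$$

using the uniform distribution if $Z_{t-1}=0$. Concavity of $s\mapsto s^{w(h_t)}$ gives $Z_{t-1}\,q(y_t|h_t)^{w(h_t)}\ge Z_t$. By induction, $\exp(-\ell_T^Q)\ge Z_T\ge\alpha_i\exp(-\ell_T^{Q_i})$. ∎

The second lemma takes the place of the backward recursion in [29].

*Lemma 3:* Let $\Psi:\Omega\times[0,\infty]^{\mathbb N}\to[0,B]$ be Borel and satisfy (C1), where $B<\infty$. Let $A$ be Borel with $\Pi_A\neq\emptyset$, and suppose that

$$v>v_0:=\sup_{P\in\Pi_A}\mathbb E_P[\Psi^{Q_P}].$$

Then some estimator $Q$ has $\mathbb E_P[\Psi^Q]\le v$ for every $P\in\Pi_A$.

*Proof:* Choose $\epsilon>0$ with $v-2\epsilon>v_0$, and put $\delta_t=\epsilon2^{-t}$.

*Step 1: Rounding.* For $g\in\Delta_{\mathcal Y}$, the set

$$\{p\in\Delta_{\mathcal Y}:\ g(y)>e^{-\delta_t}p(y)\text{ for all }y\}$$

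is relatively open. These sets cover $\Delta_{\mathcal Y}$, as one sees by taking $g(y)=e^{-\delta_t}p(y)+(1-e^{-\delta_t})/|\mathcal Y|$. A finite subcover and a partition of unity give a finite set $G_t\subset\Delta_{\mathcal Y}$ and distributions $\varphi_t(\cdot|p)$ on $G_t$, continuous in $p$, such that

$$\varphi_t(g|p)>0\quad\Longrightarrow\quad g(y)\ge e^{-\delta_t}p(y)\text{ for all }y. \tag{9}$$

*Step 2: A determined game.* The following game and the quantities $m_\pi$ in Step 4 adapt [16]. A forecaster starts with capital $a_0=v$. Round $t$ begins at a viable prefix $z=(x_1,y_1,\ldots,x_{t-1},y_{t-1})$ and has four moves:

1. The forecaster picks $b:\mathcal X\to[0,\infty)$ with $\sum_xK(x|z)b(x)\le a_{t-1}$.
2. The adversary picks $x_t$ with $K(x_t|z)>0$. The capital becomes $a_t=b(x_t)$.
3. The forecaster picks $g_t\in G_t$.
4. The adversary picks $y_t$ such that $h_ty_t$ is viable.

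Let $\ell^g_T=-\sum_{t\le T}w(h_t)\log g_t(y_t)$. The forecaster wins if

$$\omega\notin A\qquad\text{or}\qquad\Psi(\omega,\ell^g)\le\liminf_ta_t.$$

Legal moves always exist. The winning set is Borel, because $\omega$, $\ell^g$, and $(a_t)$ depend continuously on the play. By (T1), one player has a winning strategy.

*Step 3: Suppose the forecaster wins.* The adversary's moves are exactly the symbols of the trajectory. A winning strategy therefore specifies a forecast $q(\cdot|h)$ and a capital $a(h)$ at every history reachable in the game. Extend $q$ arbitrarily to the other histories.

Under any $P\in\Pi_A$, the trajectory is almost surely legal and in $A$, and $\mathbb E_P[a(h_t)]\le v$ for all $t$. Fatou's lemma gives $\mathbb E_P[\Psi^Q]\le v$, as required.

*Step 4: Suppose the adversary wins.* Let $\sigma$ be a winning strategy. We will derive a contradiction. At every position consistent with $\sigma$, the capital is below $B$. Otherwise the forecaster could keep it constant and win.

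Let $\pi$ be such a position at the start of a round, with prefix $z$ and capital $a$. Define

$$S_\pi(x)=\{b(x):\ b\text{ is legal at }\pi\text{ and }\sigma\text{ answers }b\text{ with }x\}.$$

Put $m_\pi(x)=\sup S_\pi(x)\le B$, with $\sup\emptyset=0$. Then

$$\sum_xK(x|z)\,m_\pi(x)\ge a. \tag{10}$$

If not, $b=m_\pi+\eta$ would be legal for some $\eta>0$. The answer $x$ to this move would satisfy $b(x)\in S_\pi(x)$ and $b(x)>m_\pi(x)$, which is impossible.

*Step 5: A process that matches its own forecasts.* We generate a random trajectory together with a hidden play consistent with $\sigma$. The construction uses vectors $p(h)\in\Delta_{\mathcal Y}$, specified below. In round $t$, at hidden position $\pi$, draw $x_t$ from $K$ and proceed as follows.

- If $S_\pi(x_t)\neq\emptyset$, select by a fixed rule a legal $b$ that $\sigma$ answers with $x_t$ and that has $b(x_t)\ge m_\pi(x_t)-\delta_t$. Enter these moves in the hidden play. Then draw $g_t$ from $\varphi_t(\cdot|p(h_t))$, and let $y_t$ be the answer of $\sigma$.
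- If $S_\pi(x_t)=\emptyset$, stop the hidden play and set $a_s=0$ for all $s\ge t$. From the viable history $h_t$, follow a fixed policy that produces $A$ almost surely.

We choose $p(h)$ by induction on time. The choices for earlier times determine the joint law of $h_t$ and the hidden state just before $g_t$ is drawn. That state, which records any stop, has finitely many possible values. If $h$ has positive probability, the conditional law of $y_t$ given $h_t=h$ is therefore a continuous function of $p(h)$. By Brouwer's theorem, we can choose $p(h)$ equal to this conditional law. At other histories, choose $p(h)$ arbitrarily.

Let $P$ be the law of the visible trajectory. Each $x_t$ is drawn from $K$, so $P\in\Pi$, and the vectors $p(h)$ form a policy $Q_P$.

*Step 6: The contradiction.* If the hidden play never stops, the adversary wins it. In that case $\omega\in A$ and $\Psi(\omega,\ell^g)>\liminf_ta_t$. If it stops, then $\omega\in A$ almost surely by construction. Hence $P\in\Pi_A$.

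On plays that never stop, (9) gives $\ell^g_T\le\ell_T^{Q_P}+\epsilon$ for all $T$. By (C1),

$$\Psi^{Q_P}(\omega)\ge\liminf_ta_t-\epsilon. \tag{11}$$

On stopped plays, (11) holds because $\Psi\ge0$.

By (10), the conditional expectation of $a_t$, given the visible and hidden past before round $t$, is at least $a_{t-1}-\delta_t$. Thus $a_t+\sum_{s\le t}\delta_s$ is a bounded submartingale. It converges almost surely and in mean, so $\mathbb E[\lim_ta_t]\ge v-\epsilon$. Now (11) gives $\mathbb E_P[\Psi^{Q_P}]\ge v-2\epsilon>v_0$, contradicting the definition of $v_0$. ∎

*Proof of Theorem 3:* Properness gives $\sup_{P\in\Gamma}L(P,Q)\ge H^*$ for every $Q$. Since $\lambda^{\mathrm T}\mu(P)\ge\kappa$ on $\Gamma\subseteq\Pi_A$, it remains to prove (6).

Let $\delta=\epsilon/2$, and set

$$M=\sup_\omega\Phi^U(\omega)-\log(1-e^{-\delta}),\qquad b_0=\sup_\omega|\lambda^{\mathrm T}F(\omega)|.$$

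The function $\Psi=\min(\Phi,M)+\lambda^{\mathrm T}F+b_0$ is bounded, nonnegative, and Borel, and it satisfies (C1). By (4), $\mathbb E_P[\Psi^{Q_P}]\le H^*+\kappa+b_0$ on $\Pi_A$. Lemma 3 gives an estimator $Q'$ with

$$\mathbb E_P[\min(\Phi^{Q'},M)]\le H^*+\kappa-\lambda^{\mathrm T}\mu(P)+\delta\qquad(P\in\Pi_A).$$

Apply Lemma 2 to $Q'$ and $U$, with weights $e^{-\delta}$ and $1-e^{-\delta}$. By (C1), the resulting $Q$ satisfies both $\Phi^Q\le\Phi^{Q'}+\delta$ and $\Phi^Q\le M$. Hence $\Phi^Q\le\min(\Phi^{Q'},M)+\delta$, which proves (6).

For a long-run criterion, let $Q_i$ satisfy (6) with $\epsilon=1/i$, and aggregate these estimators with weights $2^{-i}$. The result has $\Phi^Q\le\Phi^{Q_i}$ everywhere for every $i$, so it satisfies (6) with $\epsilon=0$. ∎

*Proof of Theorem 4:* As in [19], we imitate a minimax estimator by a countable mixture of feasible processes. Let $Q$ attain (5). After aggregating it with $U$, we may assume that it is strictly positive. Let $R\in\Pi$ be the law it generates. Then $R(z)>0$ whenever $P(z)>0$ for some $P\in\Pi$.

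Summing over $T$-round prefixes with $R(z)>0$, define

$$f_T(P,P')=\sum_zP(z)\max\Big\{0,\ 1-\frac{T^2P'(z)}{R(z)}\Big\}.$$

Only prefixes with $P(z)<R(z)/T^2$ contribute to $f_T(P,P)$, so $f_T(P,P)\le T^{-2}$. The function $f_T$ is continuous, linear in $P$, and convex in $P'$ on the closure of the set of $T$-round marginals of $\Gamma$. By (T4) and uniform continuity, there is $P_T\in\Gamma$ with $f_T(P,P_T)\le2T^{-2}$ for all $P\in\Gamma$.

Write $z_T=h_Ty_T$. Markov's inequality gives

$$P\Big(P_T(z_T)\le\frac{R(z_T)}{2T^2}\Big)\le\frac4{T^2}\qquad(P\in\Gamma). \tag{12}$$

Choose $P_0\in\Gamma$ and $\eta\in(0,1)$ with $(1-\eta)H(P_0)\ge H^*-\epsilon$, and put

$$\hat P=(1-\eta)P_0+\eta\sum_{T\ge1}\frac{P_T}{T(T+1)}.$$

Since $C$ is closed and convex, $\hat P\in\Gamma$. Since $H$ is concave and nonnegative, $H(\hat P)\ge H^*-\epsilon$.

Fix $P\in\Gamma$. By (12) and the Borel–Cantelli lemma, $P$-almost surely we have, for all large $T$,

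$$\ell_T^{Q_{\hat P}}-\ell_T^Q=\log\frac{R(z_T)}{\hat P(z_T)}\le\log\frac{2T^3(T+1)}\eta.$$

The equality holds because the factors of $K$ cancel. Dividing by $T$ shows that $L(P,Q_{\hat P})\le L(P,Q)\le H^*$. By (5), the supremum over $\Gamma$ equals $H^*$. ∎

*Proof of Corollary 1:* The form of the score enters the relevant proofs in three places. Lemma 2 needs only concavity of $u$. In Step 6, (9) lets us write $g=e^{-\delta_t}p+(1-e^{-\delta_t})p'$ with $p'\in\Delta_{\mathcal Y}$, so $u(h,g,y)\ge e^{-\delta_t}u(h,p,y)$.

Finally, put $r(y)=u(h,q,y)/u(h,p,y)$ on the support of $p$. Optimality of $p$ against $(1-s)p+sq$, together with concavity, gives $\sum_yp(y)\log(1-s+sr(y))\le0$ for $0\le s<1$. Differentiating at $s=0$ gives $\sum_yp(y)r(y)\le1$, which replaces (8). ∎

*Proof of Corollaries 2 and 3:* For Corollary 2, use Theorem 1 and (6) with $A=\Omega$, $\theta=\lambda$, $\kappa=\theta^{\mathrm T}c$, and $\epsilon=0$. For Corollary 3, the hypothesis and properness give $H^*\le1-s$ under (7), and Theorem 3 supplies an estimator attaining $H^*$. ∎

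*Proof of Theorem 5:* The device of hiding violations at widely separated random times comes from Blackwell [3].

Parse the sequence from the left into **words** $0^k1b$, with $k\ge0$ and $b\in\{0,1\}$. Only the last letter of a word is scored, so the past determines whether a step is scored. Let $\tau(n)$ be the first scored time at or after $n$. Set $F_n=1$ if $\tau(n)<\infty$ and $y_{\tau(n)}=1$, and $F_n=0$ otherwise. The sequence $111\cdots$ has every $F_n=1$. Mixing its point mass with weight $\eta/2$ of the fair-coin law proves the last assertion.

*The entropy is small.* Fix $P\in\Gamma_\eta$. Choose $n_1<n_2<\cdots$ with

$$P\big(n_{i+1}\le\tau(n_i)<\infty\big)\le2^{-i}.$$

Let $Q$ give the letter $1$ probability $3/4$ at the first scored time in each interval $[n_i,n_{i+1})$, and probability $1/2$ elsewhere. Each interval multiplies wealth by at least $1/2$. By the Borel–Cantelli lemma, almost surely all but finitely many intervals with $F_{n_i}=1$ multiply it by $3/2$.

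Let $S=\liminf_NN^{-1}\sum_{i\le N}(1-F_{n_i})$. Fatou's lemma gives $\mathbb E_P[S]\le\eta$, so $P(S\ge1/4)\le4\eta$. Since $(3/2)^3(1/2)>1$, wealth is almost surely unbounded on $\{S<1/4\}$. Hence $H(P)\le L(P,Q)\le4\eta$.

*Every estimator fails.* Fix $Q$, and let $W(z)$ be its wealth after a string $z$ of complete words. Then

$$W(z0^k11)+W(z0^k10)=2W(z).$$

Call $z$ **$j$-calm** if $W(z0^k11)\le W(z)+2^{-j}$ for infinitely many $k$. If $z$ is not $j$-calm, appending a suitable word $0^k10$ lowers wealth by more than $2^{-j}$. Wealth is nonnegative, so finitely many such words lead to a $j$-calm string. Call this possibly empty block of words a **correction**.

Fix an integer $m\ge1/\eta$. We build an $m$-ary tree of strings, rooted at the empty string, whose nodes at depth $j\ge1$ are $j$-calm. A child of a depth-$j$ node is formed by appending a word $0^k11$ and then a correction that makes the result $(j+1)$-calm. For $j\ge1$, we take $k$ among the infinitely many values that witness calmness. At the root, any $k$ is allowed.

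Construct the nodes one at a time in breadth-first order. Take each $k$ larger than the lengths of all nodes built so far. The corrections in the whole tree then occupy pairwise disjoint time intervals.

Let $P$ choose a child uniformly at every node. On a branch, $F_n=0$ only if time $n$ falls in one of its corrections. At most one node has a correction containing $n$, and that node is visited with probability at most $1/m$. Thus $P\in\Gamma_\eta$.

Wealth is at most $2$ after the first word and never rises during a correction. On every branch it is therefore at most $2+\sum_{j\ge1}2^{-j}=3$. Hence $L(P,Q)=1$. ∎

## Appendix C: An Alternative Entropy Measure

Could the limit be taken outside the expectation, so that the Shannon entropy rate is maximized? A single constraint rules this out.

*Proposition 1:* Take no side information, binary $\mathcal Y$, and $w\equiv1$. There is a nonempty closed event $A$ such that every $P\in\Pi_A$ has Shannon entropy $H_P(\mathbf Y_{1:T})=o(T)$, while

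$$\inf_Q\ \sup_{P\in\Pi_A}\ \limsup_{T\to\infty}\tfrac1T\,\mathbb E_P[\ell_T^Q]=\log2.$$

*Proof:* Let $n_0=0$ and $n_j=(j+1)!$ for $j\ge1$, and let $I_j=(n_{j-1},n_j]$. List the finite binary strings as $v_1,v_2,\ldots$, each infinitely often, with $|v_j|\le n_{j-1}$. Pad $v_j$ with zeros to a string $u_j$ of length $n_{j-1}$. Let $A$ consist of the sequences that, for every $j$, either begin with $u_j$ or vanish on $I_j$.

The uniform estimator achieves $\log2$. Given any $Q$, build a sequence by repeating the following step, starting from the empty string. If the current string is $v$, choose a new, larger $j$ with $v_j=v$, and pad $v$ to $u_j$. Then, throughout $I_j$, choose letters to which $Q$ gives probability at most $1/2$. The resulting sequence lies in $A$ and has $\ell^Q_{n_j}\ge(n_j-n_{j-1})\log2$ for infinitely many $j$. Its point mass gives the lower bound.

Now let $P\in\Pi_A$. The chain rule gives, for $T\in I_j$ and $j\ge2$,

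$$H_P(\mathbf Y_{1:T})\le\big(n_{j-2}+T\,P(u_{j-1})+T\,P(u_j)\big)\log2.$$

If $P$ has no atoms, the largest probability of a length-$n$ prefix tends to zero by compactness, so this bound is $o(T)$.

If $P$ is purely atomic, then for each $\delta>0$ some finite number $m$ of atoms carries mass at least $1-\delta$. Hence $H_P(\mathbf Y_{1:T})\le\log(m+1)+\delta T\log2$, and the entropy is again $o(T)$.

A general $P$ is a mixture of one law of each kind, both in $\Pi_A$. Its entropy exceeds the weighted average of theirs by at most $\log2$. ∎
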